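\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{f^\star}
\newcommand{\on}{^{\otimes n}}

\begin{document}

\title{On the necessity of entropy conditions for Bayesian convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior convergence rate theorems combine a local support condition on the prior with a bound on the entropy of the model. We prove a converse. Let the model be any convex set of densities. If local support at rate $\eps_n$ forces the posterior to converge at that rate, whatever the prior, then the model satisfies Le Cam's entropy condition at rate $\eps_n e^{O(\log^* n)}$, where $\log^*$ is the iterated logarithm. No boundedness or moment assumption is made, and the factor is sharp up to the constant in the exponent. For densities bounded away from zero and infinity the factor disappears, and the entropy condition is necessary and sufficient even when the prior and the true density do not depend on $n$.

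\medskip

\emph{Keywords and phrases:} Convex model; Hellinger distance; Le Cam dimension; predictive density; prior mass; reverse hypercontractivity.
\end{abstract}

\section{Introduction}
\label{S:intro}

Rates of posterior convergence are usually derived from two assumptions \citep{ggv,sw,wlp}. One is local: the prior gives enough mass to Kullback--Leibler neighborhoods of the true density. The other is global: the model, or a sieve carrying nearly all of the prior mass, has small metric entropy or satisfies a related covering condition. \citet{mhw} asked how much follows from the first assumption alone. They showed that it suffices for Ces\`aro averages of predictive densities and for the pseudo-posterior of \citet{wh}; see also \citet{zhang} and \citet{bpy}. They also argued heuristically that the genuine posterior should behave in much the same way. The example of \citet{bsw} shows that it need not, but that example is a single, specially built model, and it has been read as an artifact \citep{bw}. The necessary conditions of \citet{barron}, \citet{xr} and \citet{kleijn} concern a given prior and do not bound the entropy of the model. Since entropy enters the theory only as a device for constructing tests, one could hope that a much weaker condition on the model would do.

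We show that on convex models it would not. Let $\bar\eps_n$ be the rate given by Le Cam's entropy condition. Our main result, Theorem~\ref{thm:main}, says that if local support at rate $\eps_n$ implies posterior convergence at rate $\eps_n$ for every prior, then
\[
\bar\eps_n \le e^{O(\log^* n)}\,\eps_n .
\]
Here $\log^* n$ is the number of logarithms needed to bring $n$ down to one. Convexity is the only assumption, so the result covers mixture models with arbitrary kernels, monotone densities, and smoothness classes whose members may vanish or be unbounded. The closest earlier result that we know is due to \citet{jp}. Following an observation of \citet{gp}, they bound the complexity of estimation by that of goodness-of-fit testing at fixed error probabilities, up to logarithmic factors, in Gaussian sequence models with an orthosymmetric convex constraint.

Section~\ref{S:density} formulates the question and records the known direction. Section~\ref{S:imitate} turns a large packing into a prior whose marginal imitates a density that is far from all of its atoms. Section~\ref{S:bounded} deduces an exact equivalence for bounded models, with a fixed prior and a fixed true density, and also treats bounded sieves that are not convex. Section~\ref{S:convex} removes boundedness, and Section~\ref{S:sharp} shows that the iterated logarithm is then unavoidable. These results concern guarantees that hold for all priors on a model. A particular prior may do better, but that cannot be inferred from its local support alone.

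\section{Bayesian density estimation}
\label{S:density}

Let $\FF$ be a set of densities with respect to a $\sigma$-finite measure $\mu$ on a countably generated measurable space. The data $Y_1,\dots,Y_n$ are independent with density $\ftrue\in\FF$, and $\prob$ and $\E$ refer to their law. A prior $\Pi$ on $\FF$ has posterior
\[
\Pi_n(A)=\frac1{I_n}\int_A R_n(f)\,\Pi(df),\qquad R_n(f)=\prod_{i=1}^n\frac{f(Y_i)}{\ftrue(Y_i)},\qquad I_n=\int R_n\,d\Pi .
\]
Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $K(f,g)=\int f\log(f/g)$ and $V(f,g)=\int f\log^2(f/g)$, with all integrals taken against $\mu$. We freely use the joint convexity of $H^2$ and $K$, and the chain rule and data processing inequality for $K$. The local support condition is
\begin{equation}
\label{eq:support}
\Pi\{f: K(\ftrue,f)\le\eps^2,\ V(\ftrue,f)\le\eps^2\}\ge e^{-D},\qquad D=n\eps^2 .
\end{equation}
The usual constant in the exponent has been absorbed into $\eps$. By Lemma~8.1 of \citet{ggv}, condition \eqref{eq:support} implies
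\begin{equation}
\label{eq:denom}
\prob(I_n<e^{-3D})\le 1/D .
\end{equation}
Hence, by Fubini's theorem, every event $\Omega$ satisfies
\begin{equation}
\label{eq:test}
\E\,\Pi_n(A)\le\prob(\Omega^c)+D^{-1}+e^{3D}\sup_{f\in A}\int_\Omega f\on .
\end{equation}

We say that $\FF$ is \emph{$M$-safe at $(n,\eps)$} if
\[
\E\,\Pi_n\{f:H(\ftrue,f)>M\eps\}\le 1/2
\]
for every $\ftrue\in\FF$ and every prior that satisfies \eqref{eq:support} at that $\ftrue$. This is the least one could ask of a rate theorem based on local support only. If a single prior satisfied \eqref{eq:support} at all points of $\FF$, an entropy bound would follow by counting disjoint balls. Safety does not assume that such a prior exists.

The local entropy of \citet{lecam} and \citet{birge} is defined as follows. Let $\Ent(r)$ be the supremum of $\log|A|$ over all finite $A\subseteq\FF$ that lie within Hellinger distance $r$ of some $g\in\FF$ and have pairwise distances greater than $r/2$. The \emph{entropy rate} is
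\[
\bar\eps_n=\inf\{s>0:\ \Ent(r)\le nr^2/16\ \text{ for all } r\ge s\}.
\]
It is well known that small entropy implies safety. We include a proof to fix the constants. It combines the martingale argument of \citet{walker} with a covering by convex sets, as in \citet{kv}.

\begin{proposition}
\label{prop:suff}
Let $\FF$ be convex, $r\ge8\eps$ and $\Ent(r)\le nr^2/16$. Then \eqref{eq:support} implies $\E\,\Pi_n\{f:H(\ftrue,f)>r\}\le D^{-1}+e^{-D}$.
\end{proposition}

\begin{proof}
Let $g_1,\dots,g_N$ be a maximal subset of $\{f\in\FF:H(\ftrue,f)=r\}$ with pairwise distances greater than $r/2$, so that $N\le e^{nr^2/16}$. Let $A_j$ be the set of densities $f$ such that the segment from $\ftrue$ to $f$ meets the closed ball of radius $r/2$ about $g_j$. These sets cover $\{f\in\FF:H(\ftrue,f)>r\}$. Each is closed and convex, and it is at distance at least $r/2$ from $\ftrue$ by convexity of $H^2$.

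Put $L_{ij}=\int_{A_j}R_i\,d\Pi$. Then $L_{ij}=L_{i-1,j}\,\hat f(Y_i)/\ftrue(Y_i)$, where $\hat f\in A_j$ is the mean of $\Pi_{i-1}$ conditioned on $A_j$. Therefore $\E L_{nj}^{1/2}\le(1-r^2/8)^n$. Since $\Pi_n(\bigcup_jA_j)\le I_n^{-1/2}\sum_jL_{nj}^{1/2}$, inequality \eqref{eq:denom} gives the bound $D^{-1}+e^{3D/2-nr^2/16}\le D^{-1}+e^{-D}$.
\end{proof}

In particular, a convex model with $\bar\eps_n<M\eps$ is $M$-safe as soon as $M\ge8$ and $D\ge3$. The rest of the paper is about the converse.

\section{Mixtures that imitate $\ftrue$}
\label{S:imitate}

For a finitely supported distribution $Q$ on densities, let $Q^{(n)}=\int f\on\,Q(df)$ be the marginal density of $n$ observations. The symbol $\EE$ denotes expectation over auxiliary randomness, so that $Q^{(n)}=\EE F\on$ when $F\sim Q$. If $\ftrue=g$, the negative part of $\log(g\on/Q^{(n)})$ has expectation at most one. Markov's inequality then gives
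\begin{equation}
\label{eq:markov}
\prob\Bigl(\int R_n\,dQ<e^{-x}\Bigr)\le\frac{K(g\on,Q^{(n)})+1}{x},\qquad x>0 .
\end{equation}

\begin{lemma}
\label{lem:imitate}
Let $\FF$ be $M$-safe at $(n,\eps)$, with $D\ge300$. If $g\in\FF$ and $Q$ is supported on finitely many $f\in\FF$, all with $H(f,g)>M\eps$, then $K(g\on,Q^{(n)})>D/10$.
\end{lemma}

\begin{proof}
Suppose not. Take $\ftrue=g$ and $\Pi=e^{-D}\delta_g+(1-e^{-D})Q$, which satisfies \eqref{eq:support}. By \eqref{eq:markov}, $\int R_n\,dQ\ge e^{-D/2}$ with probability at least $3/4$. On this event the atoms of $Q$ have posterior probability at least $3/4$. As $9/16>1/2$, this contradicts safety.
\end{proof}

We therefore need to build such a pair $(g,Q)$ from a packing about which nothing else is known. The uniform distribution on the packing may not work. The idea is to update it on simulated data until its predictive density has almost stopped moving, but before the simulated data have identified an atom. Conditioning to remove dependence in this way is known as pinning; see \citet{montanari}, \citet{rt} and \citet{eldan}.

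\begin{lemma}
\label{lem:pin}
Let $(p_j)_{j\in A}$ be finitely many densities with $K(p_j,q)\le\kappa^2$ for some density $q$ and some $\kappa>0$. Let $\alpha\in(0,1]$ and $b>0$, and let $J\ge1$ be an integer. There is a distribution $Q$ on $A$ with the following properties. Put
\[
p=\sum_jQ(j)p_j,\qquad U=(1-\alpha)p+\frac\alpha J\sum_{l=1}^Jp_{j_l},
\]
where $j_1,\dots,j_J$ are independent draws from $Q$. Then
\begin{itemize}
\item[(i)] $K(\EE U\on,p\on)\le b$;
\item[(ii)] every $A'\subseteq A$ with $Q(A')\ge1/2$ has $\log|A'|\ge\log|A|-9\alpha^2n^2\kappa^4/(Jb)-2$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $\xi$ from the uniform distribution $Q_0$ on $A$, and then draw $X_1,X_2,\dots$ independently from $p_\xi$. Let $Q_t$ be the conditional law of $\xi$ given $X_1,\dots,X_t$, and let $\hat p_t=\sum_jQ_t(j)p_j$. For any $u>t$,
\[
a_t:=\EE K(p_\xi,\hat p_t)=\EE\log\{p_\xi(X_u)/\hat p_t(X_u)\}.
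\]
We have $a_0\le\kappa^2$ and $a_t-a_{t+1}=\EE K(\hat p_{t+1},\hat p_t)\ge0$. Writing $Q_t^{(s)}=\sum_jQ_t(j)p_j^{\otimes s}$, the chain rule gives
\[
\EE K(Q_t,Q_0)=\sum_{i<t}a_i\le t\kappa^2,\qquad
\EE K(Q_t^{(s)},\hat p_t^{\otimes s})=\sum_{i=0}^{s-1}(a_t-a_{t+i}).
\]
Let $N=\lceil3\alpha^2n^2\kappa^2/(2Jb)\rceil$. Choose $t$ uniformly from $\{0,\dots,N-1\}$, independently of everything else, and set $Q=Q_t$ and $p=\hat p_t$. Since $\sum_{t<N}(a_t-a_{t+i})\le i\kappa^2$,
\begin{equation}
\label{eq:pin}
\EE K(Q,Q_0)\le\frac{3\alpha^2n^2\kappa^4}{2Jb},\qquad
\EE K(Q^{(s)},p^{\otimes s})\le\binom s2\frac{\kappa^2}N\quad\text{for all } s .
\end{equation}

For a given $Q$, a sample from $\EE U\on$ is generated as follows. Give each observation a label, independently, equal to $0$ with probability $1-\alpha$ and to each of $1,\dots,J$ with probability $\alpha/J$. Let $S_l$ be the number of labels equal to $l$. Given the labels, the groups are independent, group $0$ has density $p^{\otimes S_0}$, and group $l\ge1$ has density $Q^{(S_l)}$. By convexity and \eqref{eq:pin}, the divergence in (i), averaged over $Q$, is at most
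\[
J\,\EE\binom{S_1}2\frac{\kappa^2}N\le\frac{\alpha^2n^2\kappa^2}{2JN}\le\frac b3 .
\]
By Markov's inequality, some realization of $Q$ satisfies both (i) and $K(Q,Q_0)\le9\alpha^2n^2\kappa^4/(2Jb)$. Property (ii) follows because $K(Q,Q_0)\ge Q(A')\log(|A|/|A'|)-\log2$.
\end{proof}

The divergence in (i) is in the wrong direction. It is an expectation under the mixture, whereas Lemma~\ref{lem:imitate} needs one under the product density. The two arguments can be exchanged after some shrinkage toward $p$. The inequality \eqref{eq:reverse} behind this is an entropic form of reverse hypercontractivity \citep{mos,lhv}. We prove it directly, by a sequential coupling in the manner of \citet{marton}.

\begin{lemma}
\label{lem:reverse}
Let $p$ be a density, $U$ a random density with finitely many values, $G$ an event of probability at least $1/2$, and $c\in(0,1)$. Then $W=cp+(1-c)U$ satisfies
\[
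K\bigl(p\on,\EE[W\on\mid G]\bigr)\le\frac4c\bigl\{K(\EE U\on,p\on)+\log2\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $w$ be the probability of $G$, and let $\nu$ and $\nu'$ be the conditional means of $U\on$ given $G$ and $G^c$. The sum $wK(\nu,p\on)+(1-w)K(\nu',p\on)$ equals $K(\EE U\on,p\on)$ plus the mutual information between $1_G$ and the sample. Hence $K(\nu,p\on)\le2\{K(\EE U\on,p\on)+\log2\}$.

Let $T$ be the Markov kernel that independently replaces each coordinate, with probability $c$, by a fresh draw from $p$. Then $T\nu=\EE[W\on\mid G]$, so it is enough to show that
\begin{equation}
\label{eq:reverse}
K(p\on,T\nu)\le(2/c)\,K(\nu,p\on).
\end{equation}
Let $X\sim\nu$, and let $\nu_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$. Put $u_i=(1-\nu_i/p)_+$ and $v_i=(1-p/\nu_i)_+$. We compare $T$ with a second replacement rule. This rule keeps $X_i$ with probability $(1-c)\{1-v_i(X_i)\}$, and otherwise replaces it by a draw from
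\[
p\,\{c+(1-c)u_i\}/\beta_i,\qquad\text{where}\quad\beta_i=c+(1-c)\int u_ip\ge c .
\]
Given the past, the kept value has subdensity $(1-c)\min(\nu_i,p)=(1-c)(1-u_i)p$. So a replacement has probability $\beta_i$, and the $i$th output has conditional density exactly $p$. The second rule thus outputs a sample from $p\on$.

By data processing, $K(p\on,T\nu)$ is at most the divergence between the joint laws of inputs, decisions and outputs under the two rules. Apply the chain rule and bound each divergence by the corresponding $\chi^2$ divergence. Given the past, the $i$th decision contributes at most $c^{-1}\int v_i^2\nu_i$. The $i$th replacement contributes at most $\beta_i^{-1}\int u_i^2p\le c^{-1}\int u_i^2p$. Their sum is at most
\[
\frac1c\int\frac{(\nu_i-p)^2}{\max(\nu_i,p)}\le\frac2cK(\nu_i,p),
\]
because $x\log x-x+1\ge(x-1)^2/\{2\max(x,1)\}$. Finally, $\sum_i\EE K(\nu_i,p)=K(\nu,p\on)$, which proves \eqref{eq:reverse}.
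\end{proof}

\section{Convergence rates in bounded models}
\label{S:bounded}

In this section only, $\mu$ is a probability measure and every $f\in\FF$ satisfies $B^{-1}\le f\le B$ for some $B>1$. Then $H(f,g)$ is comparable to $\|f-g\|_2$, and $K(f,g)$ and $V(f,g)$ are at most constant multiples of $\|f-g\|_2^2$. We write $c_B$ and $C_B$ for positive constants that depend only on $B$ and may change from line to line.

\begin{proposition}
\label{prop:packing}
Let $A\subseteq\FF$ be finite, with $\log|A|\ge5$ and pairwise Hellinger distances in $(\delta,R]$. There are $g$ in the convex hull of $A$ and a distribution $Q$ on $\{f\in A:H(f,g)>\delta/2\}$ such that
\[
K(g\on,Q^{(n)})\le C_B\Bigl(1+\frac{n^2R^4}{\log|A|}\Bigr).
\]
\end{proposition}

\begin{proof}
Write $A=\{f_j\}$, $c_0=1/(2B)$ and $p_j=(f_j-c_0)/(1-c_0)$. These densities take values in $[1/(2B),2B]$, so $K(p_j,p_1)\le\kappa^2:=C_BR^2$. Apply Lemma~\ref{lem:pin} with $\alpha=J=1$ and $b=18n^2\kappa^4/\log|A|$. Call the resulting distribution $Q'$, and put $g=\sum_jQ'(j)f_j$. By (ii), every atom of $Q'$ has mass less than $1/2$. At most one $f_j$ is within $\delta/2$ of $g$, so $G=\{j:H(f_j,g)>\delta/2\}$ has $Q'(G)\ge1/2$.

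Let $c=c_0/B$, so that $cg\le c_0$. Consider the kernel that keeps an observation with probability $(1-c_0)/(1-c)$ and otherwise replaces it by a draw from $(c_0-cg)/(c_0-c)$. It maps $p_j$ to $U_j=(f_j-cg)/(1-c)$, and it maps $p$ to $g$. By (i) and data processing, $K(\sum_jQ'(j)U_j\on,g\on)\le b$. Since $f_j=cg+(1-c)U_j$, Lemma~\ref{lem:reverse} gives the claim for $Q=Q'(\,\cdot\mid G)$.
\end{proof}

No convexity was used, so the proposition applies to an arbitrary bounded sieve $\FF$. Suppose that $\FF\cup\{g\}$ is $M$-safe at $(n,\eps)$ for each $g$ in the convex hull of $\FF$, where $M\ge1$ and $D\ge C_B$. Take $\delta=2M\eps$ and $R=8M\eps$, and compare with Lemma~\ref{lem:imitate}. The result is the entropy bound
\[
\Ent(4M\eps)\le C_BM^4n\eps^2 .
\]
For a convex model, the examples at different sample sizes can also be combined into one.

\begin{theorem}
\label{thm:bounded}
Let $\FF$ be convex, closed in $L^1$, and bounded as above. Let $\eps_n\downarrow0$ and $n\eps_n^2\uparrow\infty$. The following are equivalent.
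\begin{itemize}
\item[(a)] Whenever $\ftrue\in\FF$ and a prior $\Pi$ on $\FF$ satisfy \eqref{eq:support} with $\eps=\eps_n$ for all large $n$, there is an $M$ such that $\Pi_n\{f:H(\ftrue,f)>M\eps_n\}\to0$ in probability.
\item[(b)] $\bar\eps_n=O(\eps_n)$.
\end{itemize}
If (b) fails, there are $\ftrue\in\FF$, a prior satisfying \eqref{eq:support} for every $n$, and a subsequence $n_k$ such that $\Pi_{n_k}\{f:H(\ftrue,f)>k\eps_{n_k}\}\to1$ in probability.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} shows that (b) implies (a). Suppose that (b) fails, and write $D_n=n\eps_n^2$. For each $L\ge1$ there are arbitrarily large $n$, and radii $r\ge4L^3\eps_n$, with $\Ent(r)>nr^2/16\ge L^6D_n$. Shrink a packing that witnesses this toward its center by the factor $L\eps_n/r$. Its pairwise distances then lie between $c_BL\eps_n$ and $C_BL\eps_n$. Proposition~\ref{prop:packing} gives $g\in\FF$ and a finitely supported $Q$ on $\{f\in\FF:\|f-g\|_2\ge c_BL\eps_n\}$ with
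\[
K(g\on,Q^{(n)})\le C_B(1+D_n/L^2).
\]
Do this with $L=4^k$, for $k=1,2,\dots$, to obtain $(n_k,g_k,Q_k)$. Put $d_k=D_{n_k}$ and $d_0=0$. Choose $n_k$ so large that $d_k\ge k(d_{k-1}+k)$ and, for $k\ge2$, $\eps_{n_k}\le\eps_{n_{k-1}}/2$.

Let $\ftrue=\sum_k2^{-k}g_k\in\FF$, and let $Q_k'$ be the image of $Q_k$ under $f\mapsto\ftrue+2^{-k}(f-g_k)$. This map takes $\FF$ into $\FF$, takes $g_k$ to $\ftrue$, and is induced by a Markov kernel. By data processing and \eqref{eq:markov},
\begin{equation}
\label{eq:bad}
\int R_{n_k}\,dQ_k'\ge e^{-o_{\prob}(d_k)} .
\end{equation}
For $j\le k$, each atom of $Q_j'$ is at distance at least $c_B2^j\eps_{n_j}\ge c_B2^k\eps_{n_k}$ from $\ftrue$. This exceeds $k\eps_{n_k}$ for large $k$.

Fix $f_0\in\FF$ different from $\ftrue$, and put $h_u=\ftrue+u(f_0-\ftrue)$. Choose $a\in(0,1/\eps_1]$ so small that $K(\ftrue,h_{a\eps_i})$ and $V(\ftrue,h_{a\eps_i})$ are at most $\eps_i^2$ for all $i$. Define
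\[
\Pi=\sum_{i\ge1}(e^{-D_i}-e^{-D_{i+1}})\,\delta_{h_{a\eps_i}}+w\sum_{j\ge1}2^{-j}e^{-d_{j-1}}Q_j',
\]
where $w>0$ makes the total mass one. The terms with $i\ge n$ have mass $e^{-D_n}$, so \eqref{eq:support} holds for every $n$.

Now let $n=n_k$, and consider the contributions to $I_n$. The terms with $i\ge n$ or $j>k$ have total expectation at most $(1+w)e^{-d_k}$. For the terms with $i<n$, note that $\E R_n(h_{a\eps_n})^{1/2}\le e^{-cd_k}$ for some $c>0$ not depending on $k$. So $\log R_n(h_{a\eps_n})\le-cd_k$ with probability tending to one. The function $u\mapsto\log R_n(h_u)$ is concave and vanishes at zero, so the same bound then holds for all $u\in[a\eps_n,1]$. By \eqref{eq:bad}, the term $j=k$ contributes at least $e^{-o_{\prob}(d_k)}$. The posterior mass of the atoms of $Q_1',\dots,Q_k'$ therefore tends to one in probability.
\end{proof}

For bounded convex models, the local entropy determines the minimax rate \citep{yb,sn}. Theorem~\ref{thm:bounded} thus says that local support by itself guarantees exactly those rates that are no faster than the minimax rate of the whole model. The pseudo-posterior has no such limit. For the prior constructed in the proof, it converges at rate $\eps_n$ by Proposition~3 of \citet{mhw}.

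\section{Convergence rates in general convex models}
\label{S:convex}

Without boundedness, a small Hellinger ball can have arbitrarily large Kullback--Leibler radius, and Lemma~\ref{lem:pin} gives nothing. We will show that safety itself forces most of a packing to have nearly bounded likelihood ratios.

For a density $f$ and a function $q\ge0$, let $\tau(f,q)=\int_{\{f>q\}}f$. Tall peaks survive averaging, in the following sense. If $\lambda\in(0,1]$ and
\begin{equation}
\label{eq:F}
F=(1-\lambda)g+\frac\lambda J\sum_{l=1}^JF_l
\end{equation}
for densities $g,F_1,\dots,F_J$, then
\begin{equation}
\label{eq:peak}
H^2(F,g)\ge\frac\lambda{4J}\sum_{l=1}^J\tau(F_l,4Jg/\lambda).
\end{equation}
Indeed, on the union of the sets $\{F_l>4Jg/\lambda\}$ we have $F>4g$, and hence $(\sqrt F-\sqrt g)^2\ge F/4$. We also use the standard inequality
\begin{equation}
\label{eq:KH}
K(p,q)\le(2+\log\Lambda)H^2(p,q)\quad\text{whenever } p\le\Lambda q;
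\end{equation}
see Lemma~5 of \citet{bm}.

\begin{lemma}
\label{lem:step}
Let $\FF$ be convex and $M$-safe at $(n,\eps)$, with $D\ge300$. Let $\Lambda\ge e$, $\eta\in[\eps^2,1/2]$ and $\delta\ge\sqrt{2\eta}$. Suppose that a finite set $A\subseteq\FF$ and a density $q$ satisfy
\[
H(f,q)\le4\delta\quad\text{and}\quad\tau(f,\Lambda q)\le\eta\qquad\text{for all } f\in A .
\]
Put $\kappa^2=100\delta^2\log\Lambda$ and $\lambda=\eps^2/(100\eta)$. For each $J\ge1$ there is a distribution $Q$ on $A$, with mean $g$, such that
\begin{itemize}
\item[(i)] if $F_1,\dots,F_J$ are independent draws from $Q$, then the density \eqref{eq:F} satisfies $H(F,g)>M\eps$ with probability less than $1/2$;
\item[(ii)] every $A'\subseteq A$ with $Q(A')\ge1/2$ has $\log|A'|\ge\log|A|-D\kappa^4/(J\eta^2)-2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $A=\{f_j\}$, and let $p_j$ be $f_j$ conditioned on $\{f_j\le\Lambda q\}$. Then $f_j=(1-\eta)p_j+\eta\rho_j$ for some density $\rho_j$. Moreover, $p_j\le2\Lambda q$ and $H(p_j,q)\le\sqrt{2\eta}+4\delta\le5\delta$. By \eqref{eq:KH}, $K(p_j,q)\le\kappa^2$. Take $Q$, $p$ and $U$ from Lemma~\ref{lem:pin}, with $\alpha=2\lambda$ and $b=D/200$. Since $9\alpha^2n^2/b\le D/\eta^2$, property (ii) holds.

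Put $F_l=f_{j_l}$, and suppose that $G=\{H(F,g)>M\eps\}$ has probability at least $1/2$. By Lemma~\ref{lem:reverse} with $c=1/2$, the density $W=(1-\lambda)p+(\lambda/J)\sum_lp_{j_l}$ satisfies
\[
K\bigl(p\on,\EE[W\on\mid G]\bigr)\le8(b+\log2)\le D/25+6 .
\]
Let $\rho=\sum_jQ(j)\rho_j$, so that $g=(1-\eta)p+\eta\rho$, and put $\tilde F=(1-\eta)W+\eta\rho$. By data processing, the same bound holds for $K(g\on,\EE[\tilde F\on\mid G])$.

We have $F\ge\tilde F-\lambda\eta\rho$ and $\tilde F\ge(1-\lambda)g\ge g/2$. Hence $F\ge(1-z)\tilde F$ on $\{g>0\}$, where $z=2\lambda\eta\rho/g$ is a nonrandom function with $z\le2\lambda\le1/2$. Also $-\int g\log(1-z)\le2\int gz=\eps^2/25$. It follows that
\[
K\bigl(g\on,\EE[F\on\mid G]\bigr)\le2D/25+6\le D/10 .
\]
Both $g$ and $F$ belong to $\FF$, so this contradicts Lemma~\ref{lem:imitate}.
\end{proof}

The next lemma shows that, in a convex model, an entropy bound at one scale controls all larger scales.

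\begin{lemma}
\label{lem:scales}
Let $\FF$ be convex. Suppose that every subset of $\FF$ with pairwise distances in $(\delta,4\delta]$ has at most $e^E$ points. Then $\Ent(r)\le4E\lceil\log_2(r/\delta)\rceil$ for all $r\ge8\delta$.
\end{lemma}

\begin{proof}
By taking a maximal separated subset, we can split any subset of $\FF$ of diameter at most $4\delta$ into at most $e^E$ parts of diameter at most $2\delta$. Fix $g\in\FF$. For $t>0$, let $\Phi_tf=(g+tf)/(1+t)$. The identity
\[
\sqrt{\Phi_tf}-\sqrt{\Phi_tf'}=\frac{t(f-f')}{\sqrt{1+t}\,\bigl(\sqrt{g+tf}+\sqrt{g+tf'}\bigr)}
\]
shows that $H(\Phi_{2t}f,\Phi_{2t}f')\le2H(\Phi_tf,\Phi_tf')$. If $H(f,g)\le r$, convexity gives $H^2(\Phi_tf,g)\le tr^2$ and $H^2(\Phi_tf,f)\le r^2/t$.

Let $k=\lceil\log_2(r/\delta)\rceil$. At $t=4^{-k}$, the image under $\Phi_t$ of the ball $\{f\in\FF:H(f,g)\le r\}$ has diameter at most $2\delta$. Double $t$ a total of $4k$ times. After each doubling, split every current part of the ball into at most $e^E$ parts whose images again have diameter at most $2\delta$. At $t=4^k$ every point is within $\delta$ of its image. The ball has thus been split into at most $e^{4kE}$ parts of diameter at most $4\delta\le r/2$.
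\end{proof}

Put $\log^{(0)}n=n$ and $\log^{(i+1)}n=\max\{1,\log\log^{(i)}n\}$. Let $\log^*n$ be the least $\ell\ge1$ with $\log^{(\ell)}n=1$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\FF$ be any convex set of densities that is $M$-safe at $(n,\eps)$, where $M\ge1$ and $n\eps^2\ge300$. Then
\[
\bar\eps_n\le(2M)^{C\ell}\,(\log^{(\ell)}n)^2\,\eps\qquad\text{for every integer }\ell\ge1 .
\]
In particular, $\bar\eps_n\le(2M)^{C\log^*n}\,\eps$.
\end{theorem}

\begin{proof}
Set
\[
\eta_i=(800M^2)^{i+1}\eps^2,\qquad\lambda_i=\frac{\eps^2}{100\eta_i},\qquad\delta=\frac{4M\eps}{\lambda_{\ell-1}}=400M(800M^2)^\ell\eps,
\]
\[
a=(10\delta/\eps)^4,\qquad\Lambda_i=(a\log^{(i)}n)^2,\qquad\kappa_i^2=100\delta^2\log\Lambda_i .
\]
Since $\log\Lambda_i\le2(1+\log a)\log^{(i+1)}n\le\sqrt a\,\log^{(i+1)}n$, we have
\begin{equation}
\label{eq:Lambda}
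\kappa_i^4/\eps^4=a\log^2\Lambda_i\le\Lambda_{i+1}.
\end{equation}
Let $A\subseteq\FF$ be finite, with pairwise distances in $(\delta,4\delta]$. We claim that
\begin{equation}
\label{eq:claim}
\log|A|\le2\Lambda_\ell D .
\end{equation}
We may assume that $|A|\ge2$. Then $\delta<\sqrt2$, and $\eta_i\le\delta^2/4\le1/2$ for $i<\ell$. For $i=0,\dots,\ell-1$, we construct a nonempty $A_i\subseteq A$ and a density $q_i$ in the convex hull of $A$ such that
\begin{equation}
\label{eq:induct}
\log|A_i|\ge\log|A|-2(i+1)D,\qquad\tau(f,\Lambda_iq_i)\le\eta_i\quad\text{for all } f\in A_i .
\end{equation}
By convexity, $H(f,q_i)\le4\delta$ for all $f\in A$. So \eqref{eq:induct} allows us to apply Lemma~\ref{lem:step} to $A_i$, with $\kappa=\kappa_i$ and $\lambda=\lambda_i$.

\emph{The first step.} Let $q_0$ be the average of $A$, and let $A_0=\{f\in A:\tau(f,\Lambda_0q_0)\le\eta_0\}$. Suppose that $|A_0|<|A|/2$. Then the average $g$ of $A\setminus A_0$ satisfies $g\le2q_0$. Let $F$ be the average of $J=n^2$ independent uniform draws from $A\setminus A_0$. Since $4Jg\le\Lambda_0q_0$, inequality \eqref{eq:peak} with $\lambda=1$ gives $H^2(F,g)>\eta_0/4\ge M^2\eps^2$ for every value of $F$. On the other hand, $n$ observations from $F$ come from $n$ different summands with probability at least $1/2$. Hence $\EE F\on\ge g\on/2$ and $K(g\on,\EE F\on)\le\log2$, contrary to Lemma~\ref{lem:imitate}. So $|A_0|\ge|A|/2$, and \eqref{eq:induct} holds for $i=0$.

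\emph{The inductive step.} Let $i<\ell-1$. Apply Lemma~\ref{lem:step} to $A_i$ with $J=\lceil\kappa_i^4/\eta_i^2\rceil\le2\kappa_i^4/\eta_i^2$, obtaining $Q$ and $g$. By \eqref{eq:Lambda} and $\eta_i\ge800\eps^2$,
\[
4J/\lambda_i\le800\kappa_i^4/(\eta_i\eps^2)\le\Lambda_{i+1}.
\]
Put $q_{i+1}=g$ and $A_{i+1}=\{f\in A_i:\tau(f,\Lambda_{i+1}g)\le\eta_{i+1}\}$. Suppose that $Q(A_{i+1})<1/2$. Then, with probability at least $1/2$, at least half of $F_1,\dots,F_J$ fall outside $A_{i+1}$. In that case \eqref{eq:peak} gives $H^2(F,g)>\lambda_i\eta_{i+1}/8=M^2\eps^2$, contrary to part (i) of the lemma. So $Q(A_{i+1})\ge1/2$, and part (ii) gives $\log|A_{i+1}|\ge\log|A_i|-D-2$. This proves \eqref{eq:induct} for $i+1$.

\emph{The last step.} Apply Lemma~\ref{lem:step} to $A_{\ell-1}$ with $J=1$, and write $\lambda=\lambda_{\ell-1}$. For $F=(1-\lambda)g+\lambda f$ we have $\sqrt F+\sqrt g\le2(\sqrt f+\sqrt g)$, and therefore $H(F,g)\ge\lambda H(f,g)/2$. By part (i), the set of $f\in A_{\ell-1}$ with $H(f,g)\le2M\eps/\lambda=\delta/2$ has $Q$-probability at least $1/2$. By separation, this set is a single point. Part (ii) and \eqref{eq:Lambda} now give $\log|A_{\ell-1}|\le\Lambda_\ell D+2$. Together with \eqref{eq:induct}, this yields $\log|A|\le(\Lambda_\ell+2\ell)D+2\le2\Lambda_\ell D$, which is \eqref{eq:claim}.

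By \eqref{eq:claim} and Lemma~\ref{lem:scales}, every $r\ge8\delta$ satisfies
\[
\Ent(r)\le8\Lambda_\ell\,n\eps^2\lceil\log_2(r/\delta)\rceil\le8\Lambda_\ell\,n\eps r .
\]
This is at most $nr^2/16$ when $r\ge128\Lambda_\ell\eps$, and any such $r$ is at least $8\delta$. Thus $\bar\eps_n\le128a^2(\log^{(\ell)}n)^2\eps$. Finally, $128a^2\le(2M)^{200\ell}$.
\end{proof}

The case $\ell=1$ shows that a polynomial gap between $\eps_n$ and $\bar\eps_n$ forces a polynomial loss in the posterior rate for some priors. Here, unlike in Theorem~\ref{thm:bounded}, those priors and the corresponding true densities may depend on $n$. Convexity cannot simply be dropped. The uniform densities on the intervals $[j,j+1]$, $j\ge1$, form a safe model, because one observation identifies $\ftrue$, and yet $\Ent(\sqrt2)=\infty$.

Theorem~\ref{thm:main} is also a converse to the construction of tests by Le Cam and Birg\'e. Suppose that $D\ge300$ and that each $\ftrue\in\FF$ can be tested against $\{f\in\FF:H(\ftrue,f)>M\eps\}$ with type~I error at most $1/4$ and type~II error at most $e^{-4n\eps^2}$. Then $\FF$ is $M$-safe by \eqref{eq:test}, and the theorem applies. Rate theorems are often stated with a testing condition in place of entropy, for the sake of generality. When that condition is imposed at every point of a convex model, it improves the rate by a factor of at most $e^{O(\log^*n)}$.

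\section{A safe model with large entropy}
\label{S:sharp}

Each inductive step above replaces a likelihood ratio bound by roughly its logarithm, and pays a constant factor in the neglected mass. This loss is real. In the following model, observations come at several levels, and each level reveals everything that matters about the next, which is twice as frequent. The use of rare observations to reveal the identity of a distribution appears, for a different purpose, in \citet{bbkl}.

\begin{theorem}
\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every large $n$, there are a convex model $\FF$ on a finite sample space and an $\eps\in[n^{-1/4},e^{-c\log^*n}]$ such that $\FF$ is $20$-safe at $(n,\eps)$, while $\Ent(r)\ge n\log2$ for all $0<r\le1/2$. In particular, $\bar\eps_n\ge\frac12e^{c\log^*n}\eps$.
\end{theorem}

\begin{proof}
\emph{The model.} For an integer $m\ge1$, let $\eps^2=1/(2^{m+1}-1)$ and $\gamma_m=1/2$. For $i=m-1,\dots,0$, define
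\[
\theta_i=\frac{\eps^2\gamma_{i+1}}{12},\qquad\zeta_i=\frac{\eps^2\theta_i}{144m},\qquad\gamma_i=\tfrac12\,16^{-1/\zeta_i}.
\]
Then $2\gamma_i\le\zeta_i\le\gamma_{i+1}$ and $1/\gamma_i\le\exp\{O(m4^m/\gamma_{i+1})\}$. It follows that $\log^*(16^{1/\gamma_0})=O(m)$. We can therefore take $m$ to be the integer part of a small fixed multiple of $\log^*n$ and have $16^{1/\gamma_0}\le n$. For large $n$, this puts $\eps$ in the stated range.

Let $N=2^n$. For a probability vector $w$ on $\{1,\dots,N\}$, let $f_w$ be the law of the following pair $(i,x)$. The level $i\in\{0,\dots,m\}$ is chosen with probability $2^i\eps^2$. The vector $x\in\{0,1\}^N$ starts as independent Bernoulli$(\gamma_i)$ noise, and then one coordinate, drawn independently from $w$, is set to $1$. At level $i$, the density of $x$ relative to the noise is $\sum_jw_jx_j/\gamma_i$. The model $\FF=\{f_w\}$ is convex.

\emph{The entropy.} Two vertices of $\FF$ have squared distance $2(1-\gamma_i)\ge1$ at level $i$. By symmetry, all vertices are at the same distance from the barycenter $g$, and this distance is at least $1/2$. Given $r\le1/2$, shrink the vertices toward $g$ by a common factor until they are at distance $r$ from it. Their pairwise distances are all equal, and $g$ is their average, so by convexity the common distance is at least $r$. Hence $\Ent(r)\ge\log N$.

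\emph{A typical event.} Fix $\ftrue=f_v$. Let $T_i=\{j:v_j>\gamma_i\}$ for $i<m$, and $T_m=\emptyset$. Let $\Omega$ be the event that both of the following hold:
\begin{itemize}
\item the empirical distribution of $(i,x_{T_i})$ is within $\eps^2/2$ of its true distribution in $L^1$;
\item for all $i<m$ and $j\notin T_i$, at most $n\zeta_i$ observations have level $i$ and $x_j=1$.
\end{itemize}
The statistic in the first item takes at most $(m+1)2^{1/\gamma_0}\le(m+1)n^{1/4}$ values. The expected $L^1$ error is thus at most $(m+1)^{1/2}n^{-3/8}=o(\eps^2)$. In the second item, a single observation is counted with probability at most $2\gamma_i$. So each pair $(i,j)$ fails with probability at most $2^n(2\gamma_i)^{n\zeta_i}=8^{-n}$, and there are at most $m2^n$ pairs. Hence $\prob(\Omega^c)\to0$, uniformly in $v$.

Now fix another vector $w$. Let $S_i=\{j:\max(v_j,w_j)>\theta_i\}$ for $i<m$, and $S_m=\emptyset$. Note that $|S_i|\le2/\theta_i$ for $i<m$. Let $P_v$ and $P_w$ be the laws of $Z=(i,x_{S_i})$ under $f_v$ and $f_w$, and let $\hat P$ be its empirical distribution. Suppose that $\psi$ is a function of $Z$ with $|\psi|\le1$. Setting the coordinates in $S_i\setminus T_i$ to zero turns $\psi$ into a function of $(i,x_{T_i})$. This changes its value by at most $2$, and only when one of those coordinates equals $1$. So on $\Omega$,
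\begin{equation}
\label{eq:uniform}
|\hat P\psi-P_v\psi|\le\eps^2/2+\sum_{i<m}2|S_i|(\zeta_i+2\gamma_i)\le\eps^2 .
\end{equation}

\emph{Comparison of distances.} Let $h_i$ be the Hellinger distance between the two laws of $x$ at level $i$, and let $\bar h_i$ be the corresponding distance for $x_{S_i}$. For $i<m$, let $d_i$ be the Hellinger distance between $v$ and $w$ after the indices outside $S_i$ have been merged into one.

Without noise, the laws of $x_{S_i}$ at level $i$ would be at distance $d_i$. The noise alters $x_{S_i}$ with probability at most $|S_i|\gamma_i\le\eps^2/144$, which moves each law by at most $\eps^2/72$ in squared distance. By the triangle inequality,
\[
d_i^2\le3\bar h_i^2+\eps^2/12 .
\]
At level $i+1$, consider $\sigma_w=\sum_{j\notin S_i}w_jx_j/\gamma_{i+1}$. Under the noise it has mean $\bar w=w(S_i^c)$ and variance at most $\bar w\theta_i/\gamma_{i+1}$. Therefore $\EE(\sqrt{\sigma_w}-\sqrt{\bar w})^2\le\theta_i/\gamma_{i+1}=\eps^2/12$, and likewise for $v$. The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is subadditive, so
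\[
h_{i+1}^2\le\sum_{j\in S_i}(\sqrt{w_j}-\sqrt{v_j})^2+\EE(\sqrt{\sigma_w}-\sqrt{\sigma_v})^2\le3d_i^2+\eps^2/2\le9\bar h_i^2+\eps^2 .
\]
Multiply by $2^{i+1}\eps^2$, sum over $i<m$, and use $h_0^2\le2$. The result is
\begin{equation}
\label{eq:compare}
H^2(f_v,f_w)\le18H^2(P_v,P_w)+3\eps^2 .
\end{equation}

\emph{Safety.} Suppose that $H(f_v,f_w)>20\eps$. Identifying laws with their mass functions, let $\psi=(P_w-P_v)/(P_w+P_v)$, with $0/0=0$. Put $\Delta=P_w\psi-P_v\psi$. Then $|\psi|\le1$ and $P_w\psi^2\le\Delta$. Also $\Delta\ge H^2(P_v,P_w)\ge22\eps^2$, by \eqref{eq:compare}. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have $P_we^{-\psi/2}\le\exp(-P_w\psi/2+\Delta/4)$. By \eqref{eq:uniform}, $\hat P\psi\le P_v\psi+\eps^2$ on $\Omega$. Markov's inequality under $f_w\on$ now gives
\[
\int_\Omega f_w\on\le e^{-n\Delta/4+D/2}\le e^{-5D}.
\]
The event $\Omega$ does not depend on $w$. So, by \eqref{eq:test}, every prior satisfying \eqref{eq:support} has
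\[
\E\,\Pi_n\{f:H(\ftrue,f)>20\eps\}\le\prob(\Omega^c)+D^{-1}+e^{-2D}.
\]
Since $D\ge\sqrt n$, the right-hand side tends to zero, uniformly in $\ftrue$ and $\Pi$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} together measure how far the entropy condition is from being necessary. Fix $M\ge20$, and consider all convex models and all $\eps$ with $n\eps^2\ge300$ at which the model is $M$-safe. The supremum of $\bar\eps_n/\eps$ over these is $\exp\{\Theta(\log^*n)\}$.

\end{document}
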